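# Is the Stable Bonus Necessary? Exact Widths in Reinforcement Learning with General Function Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Optimistic least-squares value iteration (LSVI) with general function approximation, static or nonstationary, computes its bonus on a subsample of the replay buffer. We ask whether the algorithm needs this stabilization or only its analysis does. We show that the unstabilized algorithm fails. For any confidence radii there is a two-step MDP, with eluder dimension and log-covering numbers $O(\log K)$, on which the exact width bonus incurs regret $\Omega(K)$. Subsampling is nevertheless avoidable. On problems of this complexity, averaging the exact width over $J\le\sqrt K$ radii has worst-case regret $\widetilde\Theta(K/J)$. For general classes, averaging recovers the guarantee of the subsampled algorithm, also under drift. For convex classes, one radius suffices.**

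## I. Introduction

In reinforcement learning (RL), an agent learns to act in an unknown Markov decision process (MDP) from its own trajectories. When the state space is large, a standard method is optimistic least-squares value iteration (LSVI). It fits a value function backward from the last step, adds a bonus, and acts greedily. For a general function class, the natural bonus is the *width* of the least-squares confidence set, whose sum along the agent's trajectories is controlled by the eluder dimension [4].

Feng et al. [1] carry this method over to nonstationary MDPs. Their algorithm, LSVI-Nonstationary, restarts periodically and enlarges the confidence radius by a local variation budget. Following [2], it then replaces the width by a *stable bonus*, computed from an importance sample of the buffer.

The reason for this last step comes from the analysis. The bonus at step $h+1$ is built from the same states at which the regression at step $h$ evaluates it. The usual proof handles this dependence by a union bound over all possible bonuses, and subsampling makes their number small. This leaves the following question.

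> *Does LSVI still work if it uses the exact width on the whole buffer?*

Our first result is that it does not, for any tuning. Given the radii and the epoch length, we construct a static MDP with two steps and four actions on which the regret is linear. The function class contains all Bellman backups and has logarithmic complexity. The failure does not depend on a special value of the radius: one instance defeats all radii in a factor-two range.

Our second result is a deterministic repair, namely averaging the exact width over $J$ radii in that range. We determine the dependence of the regret on $J$ up to logarithmic factors. In particular, there is an instance on which every individual width gives linear regret while their average gives $\widetilde O(\sqrt K)$.

The main technical step is to make the confidence set memorize the buffer. The algorithm's own exploration drives a large family of functions to the boundary of the confidence set simultaneously. A single sample then decides whether each function stays inside, so the bonus marks the states visited during one period, and the preceding regression is biased. Averaging dilutes each boundary by a factor $J$. The resulting bonuses have entropy of order $\varepsilon^{-2}$ at scales $\varepsilon\ge1/J$, which is just small enough for chaining.

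### A. Related Work

**Bonus-based algorithms:** In linear and kernel models, the exact elliptical bonus is covered through its covariance operator [3], [5]. For general classes, [2] introduced the stable bonus using sensitivity sampling [14], and [6] made the sampling online. Later analyses assume that the bonus, or an approximation supplied by an oracle, belongs to a class of bounded size [7]–[9]. To our knowledge, no earlier work shows that the unstabilized algorithm fails. We also know of no guarantee for general classes when LSVI recomputes a width bonus from the full buffer in every episode, without such an assumption.

**Confidence-set algorithms and dynamic regret:** GOLF [10] and its nonstationary version SW-OPEA [11] avoid bonuses by optimizing over all steps jointly. A cube-root dependence on the drift is attained for tabular and linear MDPs in [12], and is necessary already for two-armed bandits [13].

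**Techniques:** Our upper bound uses the sampling argument of [2], [6], but only inside the proof, and combines it with chaining [15]. The lower bound exploits classes of small eluder dimension that are far from linear. Separations of that kind were studied in [16].

**Notation:** Write $z=(x,a)$. For a sequence $Z$ of state-action pairs, $\|g\|_Z^2=\sum_{z\in Z}g(z)^2$, with weights included if $Z$ is weighted. The width of a set of functions is $w(\mathcal C;z)=\sup_{f,f'\in\mathcal C}(f-f')(z)$. The letter $C$ denotes absolute constants. We put $\Lambda=\ln(3HK)$, and $\widetilde O$ hides powers of $\Lambda$.

## II. Preliminaries

### A. Nonstationary MDPs

There are $K$ episodes of $H$ steps, each starting at a fixed state $x_1$. Episode $k$ has kernels $P_h^k$ and mean rewards $r_h^k$, fixed in advance. Realized rewards lie in $[0,1]$. If the agent uses policy $\pi^k$ in episode $k$, its dynamic regret is
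$$\mathrm{D\text{-}Regret}(K)=\sum_{k=1}^K\big(V^{*}_{1;k}-V^{\pi^k}_{1;k}\big)(x_1),$$
where both values refer to the MDP of episode $k$. We measure drift by $L=L_r+HL_P$, where
$$L_r=\sup_{k,h,z}|(r_h^{k+1}-r_h^k)(z)|,\qquad L_P=\sup_{k,h,z}\|(P_h^{k+1}-P_h^k)(\cdot|z)\|_1 .$$
These are the average variation budgets of [1]. The MDP is *static* if $L=0$.

### B. Function Approximation

The agent is given classes $\mathcal F_h$ of functions from $\mathcal S\times\mathcal A$ to $[0,H+1]$.

**Assumption 1** (Closure [2]). *For every $k$, we have $r_H^k\in\mathcal F_H$, and $r_h^k+P_h^kV\in\mathcal F_h$ for all $h<H$ and all $V:\mathcal S\to[0,H]$.*

We use closure rather than the completeness assumption stated in [1], because LSVI backs up functions that include a bonus. Our hard instances satisfy both.

### C. Complexity Measures

**Definition 1** (Eluder dimension [4]). *A pair $z$ is $\alpha$-independent of $Z$ if some $g\in\mathcal F-\mathcal F$ has $\|g\|_Z\le\alpha<|g(z)|$. The dimension $\dim_E(\mathcal F,\varepsilon)$ is the greatest length of a sequence in which, for one $\alpha\ge\varepsilon$, each element is $\alpha$-independent of its predecessors.*

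**Assumption 2** (Covers [1], [2]). *For each $\omega>0$, the class $\mathcal F_h$ has a sup-norm $\omega$-cover of finite size $\mathcal N(\mathcal F_h,\omega)$. The set $\mathcal S\times\mathcal A$ has an $\omega$-cover of finite size $\mathcal N(\mathcal S\times\mathcal A,\omega)$ in the distance $\sup_{h,f\in\mathcal F_h}|f(z)-f(z')|$.*

For an epoch length $W\le K$, let $d=\max\{1,\max_h\dim_E(\mathcal F_h,1/W)\}$ and
$$\ell_F=\Lambda+\max_h\ln\mathcal N(\mathcal F_h,W^{-3}),\qquad \ell_Z=\Lambda+\ln\mathcal N(\mathcal S\times\mathcal A,W^{-3}).$$

## III. UCB-type Algorithm without Subsampling

### A. Algorithm LSVI-Width

**Algorithm 1** LSVI-Width

**Input:** epoch length $W$, and radii $t_{h,1}\le\dots\le t_{h,J}$ for each step $h$.

In episode $k$, let $\tau$ be the first episode of the current epoch and set $V_{H+1}^k=0$. For $h=H,\dots,1$:

1. Let $Z_h^k=(z_h^i)_{\tau\le i<k}$, and choose
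$$f_h^k\in\arg\min_{f\in\mathcal F_h}\sum_{i=\tau}^{k-1}\big(f(z_h^i)-\widetilde r_h^i-V_{h+1}^k(x_{h+1}^i)\big)^2 .$$
2. With $\mathcal C_h^k(t)=\{f\in\mathcal F_h:\|f-f_h^k\|_{Z_h^k}^2\le t\}$, set
$$b_h^k(z)=\frac1J\sum_{j=1}^Jw\big(\mathcal C_h^k(t_{h,j});z\big).$$
3. Set $Q_h^k=\min\{f_h^k+b_h^k,H\}$ and $V_h^k(x)=\max_aQ_h^k(x,a)$.

Then follow the greedy policy, and record the pairs $z_h^k$ and rewards $\widetilde r_h^k$.

We assume that the minima and maxima are attained. Ties between actions go to the smallest index, and ties in the regression are arbitrary.

**Exact width.** On a static MDP the local variation budget vanishes. The case $J=1$ is then LSVI-Nonstationary with its subsampling removed.

**Averaged width.** For the upper bound we use the equally spaced radii
$$t_{h,j}=\beta(1+j/J),\qquad j=1,\dots,J. \tag{1}$$

### B. Theoretical Guarantees

The proofs are in Appendices A and B.

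**Theorem 1** (Lower bound). *There are absolute constants $c_0,C_0>0$ with the following property. Let $1\le W\le K$, $J\ge1$ and $\beta_1,\beta_2\ge1$. There is a static MDP with $H=2$ and four actions, and classes satisfying Assumptions 1 and 2 with $d,\ell_F,\ell_Z\le C_0\Lambda$, such that for every choice of radii $t_{h,j}\in[\beta_h,2\beta_h]$, Algorithm 1 has*
$$\mathbb E[\mathrm{D\text{-}Regret}(K)]\ge c_0K/J .$$

**Theorem 2** (Upper bound). *Suppose Assumptions 1 and 2 hold. Put $\varepsilon_0=W^{-1/2}$ if every $\mathcal F_h$ is convex, and $\varepsilon_0=\max\{W^{-1/2},1/J\}$ otherwise. Use the radii (1) with*
$$\beta\ge C\big(H^2d\,\ell_F\ell_Z\Lambda^4+H^2\varepsilon_0^2W+L^2W^3\big) \tag{2}$$
*for a sufficiently large $C$. Then $\mathbb E[\mathrm{D\text{-}Regret}(K)]=O(H\Lambda K\sqrt{d\beta/W})$. With equality in (2), this is*
$$\widetilde O\Big(H^2Kd\sqrt{\ell_F\ell_Z/W}+H^2\sqrt d\,K/J+H\sqrt d\,LWK\Big),$$
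*and the middle term is absent for convex classes.*

Taking $W=\min\{K,\lceil(H^2d\ell_F\ell_Z/L^2)^{1/3}\rceil\}$, with $W=K$ if $L=0$, gives the following.

**Corollary 1.** *With $J=\lceil\sqrt W\rceil$, or with $J=1$ for convex classes, the expected dynamic regret is*
$$\widetilde O\Big(H^2d\sqrt{\ell_F\ell_ZK}+H^{5/3}d^{5/6}(\ell_F\ell_ZL)^{1/3}K\Big).$$

The constant $C_0$ does not depend on the radii, so the two theorems can be applied with the same $\beta$.

**Corollary 2.** *Let $W=K$, and consider static problems with $H=2$ and $d,\ell_F,\ell_Z\le C_0\Lambda$.*

1. *For $1\le J\le\sqrt K$, the worst-case expected regret with the radii (1) and the best $\beta\ge1$ is $\widetilde\Theta(K/J)$.*
2. *There are $\beta=O(\Lambda^7)$ and one such problem on which the exact width has regret $\Omega(K)$ at every radius in $[\beta,2\beta]$, while the average of $\lceil\sqrt K\rceil$ of these widths has regret $O(\Lambda^5\sqrt K)$.*

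**Compare to LSVI-Nonstationary:** The first term of Theorem 2 matches the statistical term of [1, Theorem 1] up to logarithms, so removing the subsampling costs nothing in that bound. The drift exponent improves from $1/4$ to $1/3$. This gain comes only from charging squared drift to the radius, and the exponent is known for other algorithms [12]. Confidence-set and variance-weighted methods [7], [8], [10] have a better dependence on the complexity parameters. Averaging also requires $J$ width computations on the full buffer, so subsampling keeps its computational benefit.

## IV. Conclusion

The dependence between the bonus and the replay buffer can cause linear regret, even in a static two-step problem. Convexity of the class prevents this, and so does averaging over radii. In general, about $\sqrt K$ radii are necessary and sufficient for $\sqrt K$ regret. Our lower bound concerns Algorithm 1 with radii fixed during an epoch. We leave open whether drawing a fresh random radius in each episode suffices.

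## Appendix A: Proof of Theorem 1

Put $\delta=1/(4J)$ and $\mu=3/4-\delta$. There are at least $K/(2W)$ full epochs, so it suffices to show that each has expected regret $\Omega(\delta W)$. Fix one epoch, drop the superscript $k$, and write $\hat f_h$ for the fit.

Call $f$ *inner* if it lies in the smallest confidence set. An inner function lies together with $\hat f_h$ in all $J$ sets, so
$$Q_h\ge\min\{2,f\}\quad\text{for every inner }f. \tag{3}$$

Until Section F, assume $\beta_1,\beta_2\le10^{-6}\delta^2W$. Define
$$\kappa=\sqrt{8\beta_2/W},\quad\gamma=\sqrt{4000\beta_1/W},\quad\eta=\kappa/W,\quad\theta=3\kappa-\frac{\kappa}{2J},\quad v=\mu+10\kappa .$$
Then $W\ge10^6$, and both $10\kappa$ and $\gamma$ are at most $\delta/10$.

### A. The Instance

The states are $x_1=\bot$ and a set $\mathcal X$ of size $W^2$. At step 1 all rewards are zero. Action 1 leads to $\bot$, and actions 2, 3, 4 lead to a uniformly random state of $\mathcal X$.

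At step 2, every action at $\bot$ pays $\mu-\delta$. On $\mathcal X$, actions 1 and 2 pay $\mu$, action 3 pays a Bernoulli$(\mu)$ reward, and action 4 pays zero.

Call an episode *idle* if it starts with action 1, and *active* otherwise. An idle episode has regret $\delta$.

Functions in $\mathcal F_1$ depend only on the action, and satisfy $f(4)=f(2)$. Hence action 4 is never chosen at step 1. Writing them as triples $(f(1),f(2),f(3))$, the class consists of the following, with $p,q,q'\in[0,2]$:

- *honest* functions $(p,q,q)$;
- *timers* $(p,v,v+\gamma)$;
- *decoys* $(\mu+5\delta,q,q')$.

For step 2, take matrices $A,B$ indexed by $\mathcal X\times\mathcal X$, with $A(y,y)=2$, $B(y,y)=0$, and off-diagonal entries $\pm1$ chosen below. Give $A$ two more rows, $A(-,\cdot)=-1$ and $A(+,\cdot)=3$. Let $\psi(-1)=0$, $\psi(1)=1/4$ and $\psi(0)=1/2$. The table lists $f-r_2$ for each $f\in\mathcal F_2$.

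| $f$ | $(\bot,a)$ | $(x,1)$ | $(x,2)$ | $(x,3)$ | $(x,4)$ |
|---|---|---|---|---|---|
| $r_2$ | 0 | 0 | 0 | 0 | 0 |
| $u$ | 0 | $10\kappa$ | 0 | 0 | 0 |
| $u_y,\ y\in\mathcal X\cup\{-,+\}$ | 0 | 0 | $\kappa A(y,x)$ | 0 | 0 |
| $\phi$ | $\eta$ | 0 | 0 | $\theta$ | $1/4$ |
| $\phi_y,\ y\in\mathcal X$ | $\eta$ | 0 | $\kappa B(y,x)$ | $\theta$ | $\psi(B(y,x))$ |

The functions $u$ and $u_y$ schedule the exploration, and $\phi_y$ records whether action 2 was used at $y$. Every backup at step 1 is honest, so Assumption 1 holds. Also $\ell_F,\ell_Z=O(\Lambda)$, and $\mathcal F_1$ has eluder dimension at most 3.

### B. The Eluder Dimension

**Lemma 1.** *The signs can be chosen so that $\dim_E(\mathcal F_2,\varepsilon)=O(\Lambda)$ for all $\varepsilon>0$.*

*Proof.* Stack $A$, $B$ and the constant rows 0 and 1 into a matrix with $n=2W^2+4$ rows. A *ladder* is a sequence of columns, each with a pair of rows that differ in that column and agree in all earlier columns of the sequence.

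The columns of a ladder are distinct. Its row pairs form a forest: in a cycle, the earliest pair would differ in a column where all the other pairs agree.

Choose the signs independently and uniformly, and put $s=\lceil3\log_2n\rceil+7$. A ladder of length $2s$ gives a forest of $s$ pairs that all agree in $s$ distinct columns. Fix such a forest and one column, and expose the entries outward from the roots. Only six entries of the column are deterministic, so all pairs agree with probability at most $2^{-(s-6)}$. Columns are independent. Hence a ladder of length $2s$ exists with probability at most $n^{3s}2^{-s(s-6)}<1$. Fix signs for which none exists.

Now take a sequence as in Definition 1. It contains at most one element from each of $\{\bot\}\times\mathcal A$, $\mathcal X\times\{1\}$ and $\mathcal X\times\{3\}$, since all functions are constant on these sets.

On each of $\mathcal X\times\{2\}$ and $\mathcal X\times\{4\}$, the functions are rows of the matrix under a fixed injective relabeling of the entries. Nonzero differences of values are within a factor 4 of each other. So the witness pair of an element disagrees on at most 15 predecessors with the same action. Color the elements greedily with 16 colors, giving each a color different from those predecessors. Every color class is a ladder. The whole sequence therefore has length at most $64s+3$. ∎

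### C. The Bonus Memorizes the Buffer

Define
$$n_1=\Big\lfloor\frac{t_{2,1}}{100\kappa^2}\Big\rfloor+1,\qquad n_2=\Big\lfloor\frac{t_{2,1}}{\kappa^2}\Big\rfloor+1,\qquad m=\Big\lfloor\frac{t_{1,J}}{\gamma^2}\Big\rfloor+1 .$$
Then $m>W/4000$, $\;2m\le W/800<n_1$, and $W/8<n_2\le W/4+1$.

Draw in advance $W$ states for the successive active episodes, and the Bernoulli rewards. Let $\mathcal E$ be the event that these states are distinct and the first Bernoulli reward is 1. Then $\Pr(\mathcal E)\ge1/4$, and we work on $\mathcal E$ from now on.

The first episode is idle, because $Q_1\equiv2$ on an empty buffer. In every episode, $V_2(\bot)\in[\mu-\delta,\mu]$. The *trigger* is the first episode that uses action 3 on $\mathcal X$. Let $M$ be the set of states in $\mathcal X$ at which action 2 is used before the trigger.

**Lemma 2.** *The following hold as long as the epoch lasts.*

*(a) The first $n_1$ active episodes use action 1 at step 2. After the first active episode, up to and including the trigger, $V_2\le v$ on $\mathcal X$. Equality holds in active episodes $2,\dots,n_1$.*

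*(b) Before the trigger, action 1 is used on $\mathcal X$ at most $W/400+1$ times, action 2 at most $n_2$ times, and action 4 never. If the trigger occurs, then $|M|=n_2$.*

*(c) After the trigger, up to and including the next active episode, $V_2=\mu+\delta$ on $M$, and $\mu\le V_2\le v$ on $\mathcal X\setminus M$.*

*Proof.* Up to and including the trigger, $r_2$ has zero loss. So $\hat f_2$ agrees with $r_2$ on the buffer, and distances may be measured from $r_2$. From the second episode on, the buffer contains $\bot$, so $\hat f_2$ is $r_2$, $u$ or some $u_y$.

While action 4 is unused on $\mathcal X$, the function $\phi$ is inner, since $W\eta^2\le1$. For all $x\in\mathcal X$ we then have
$$Q_2(x,2)\le\mu+7\kappa,\qquad Q_2(x,3)=\mu+\theta,\qquad Q_2(x,4)\le1/2 .$$
By induction, action 4 stays unused.

In the first $n_1$ active episodes $u$ is inner, so $Q_2(x,1)\ge v$ and action 1 is chosen. After its first use, $\hat f_2\ne u$. Then $Q_2(x,1)\le v$, with equality while $u$ is inner. This proves (a).

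Once $u$ has left the largest set, $Q_2(x,1)=\mu$ and action 1 is no longer chosen. This happens after at most $2\beta_2/(100\kappa^2)+1=W/400+1$ uses.

Next, suppose action 2 has been used $i$ times on $\mathcal X$, and let $x$ be a new state.

- If $i=0$, then $u_+$ is inner, so $Q_2(x,2)\ge\mu+3\kappa$.
- If $1\le i<n_2$, then $\hat f_2=r_2$. Both $u_x$ and $u_-$ are at squared distance $i\kappa^2\le t_{2,1}$. Again $Q_2(x,2)\ge\mu+3\kappa$.
- If $i=n_2$, then $\hat f_2=r_2$, no $u_y$ is inner, and $u_+$ lies in none of the sets. The smallest set has width at most $2\kappa$ at $(x,2)$, and the others at most $3\kappa$. So $Q_2(x,2)\le\mu+3\kappa-\kappa/J$.

Thus action 2 beats action 3 when $i<n_2$, and loses to it when $i=n_2$. This proves (b).

The trigger observes reward 1. Afterward, $\phi$ has loss at most $W\eta^2+(1-\mu-\theta)^2<(1-\mu)^2$. The functions $r_2$, $u$ and $u_y$ have loss at least $(1-\mu)^2$. The loss of $\phi_y$ exceeds that of $\phi$ by
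$$\|\phi_y-\phi\|_{Z_2}^2=\kappa^2\big(n_2-\mathbf 1\{y\in M\}\big)>0 .$$
Hence $\hat f_2=\phi$, and **$\phi_y$ is inner exactly when $y\in M$**. The function $r_2$ is inner too, since $W\eta^2+\theta^2\le1$. Further idle episodes change none of this.

For $x\in M$, every set has width $1/2$ at $(x,4)$, so $Q_2(x,4)=3/4=\mu+\delta$. For $x\notin M$, the smallest set has width at most $1/4$ there, so $Q_2(x,4)\le3/4-1/(4J)=\mu$. The other three actions have values in $[\mu,v]$. This proves (c). ∎

### D. The Memorized States Bias the Regression

Let $N(a)$ count earlier uses of action $a$ at step 1. The regression targets at step 1 are the current values of $V_2$ at the recorded next states.

**Lemma 3.** *(a) Consider an active episode, no later than the first one after the trigger. If it starts with an action $a$ having $N(a)\ge m$, then no confidence set at step 1 contains a decoy.*

*(b) If the trigger occurs, exactly $m$ episodes up to and including it start with action 3. Their next states lie outside $M$.*

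*Proof.* (a) The value $\hat f_1(a)$ is either an average of targets or the value of a timer. By Lemma 2, it is at most $\mu+\delta$. Also $b_1(a)\le2\sqrt{t_{1,J}/m}<2\gamma$. Hence $Q_1(a)<\mu+2\delta$.

If $\hat f_1$ were a decoy, then $Q_1(1)\ge\mu+5\delta$ and the episode would be idle. So $\hat f_1$ is honest or a timer. Its first coordinate is then a free parameter, and $\hat f_1(1)=V_2(\bot)\ge\mu-\delta$.

Suppose some set contains a decoy. Move the first coordinate of $\hat f_1$ halfway to $\mu+5\delta$. The resulting member of $\mathcal F_1$ is at squared distance at most $t_{1,J}/4\le t_{1,1}$, so it is inner. By (3), $Q_1(1)\ge\mu+2\delta$, and again the episode would be idle.

(b) Suppose action 3 is chosen with $N(3)\ge m$, no later than the trigger. By (a), decoys are absent. All active targets are at most $v$, so a timer $(p,v,v+\gamma)$ has larger loss than $(p,v,v)$. Thus $\hat f_1$ is honest and $\hat f_1(3)\le v$. Every timer is then at squared distance at least $m\gamma^2>t_{1,J}$. Only honest functions remain, so $Q_1(3)=Q_1(2)$ and the tie goes to action 2. This is a contradiction.

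Suppose next that one of the first $n_1$ active episodes chooses action 2 with $N(2)\ge m>N(3)$. Decoys are again absent. All active targets equal $v$, so $\hat f_1$ has zero loss and $\hat f_1(3)\ge\hat f_1(2)=v$.

In the set of radius $t$, the values $q$ of honest functions fill $[v-\rho,v+\rho]$, where $\rho=\sqrt{t/(N(2)+N(3))}<\gamma$. The width is therefore $2\rho$ at action 2 and at least $2\rho$ at action 3. The largest set contains a timer, because $N(3)\gamma^2\le t_{1,J}$, so there the inequality is strict. Since $Q_1(2)<2$, we get $Q_1(3)>Q_1(2)$, a contradiction.

Action 3 is thus used $m$ times within the first $2m\le n_1$ active episodes, and not again up to and including the trigger. By Lemma 2(a) and distinctness, the corresponding next states are outside $M$. ∎

### E. Counting Idle Episodes

If the epoch does not contain both the trigger and a later active episode, Lemma 2(b) leaves at most $W/400+n_2+2\le W/2$ active episodes. The regret is then at least $\delta W/2$.

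Otherwise, consider the first active episode after the trigger, and let $T_a$ be the mean target of action $a$. By Lemmas 2 and 3, $N(3)=m$ and $T_3\le v\le\mu+0.1\delta$. Action 2 has $n_2\ge m$ targets equal to $\mu+\delta$. Its other targets are at least $\mu$ and number at most $W/400+2\le n_2/10$. Hence $T_2\ge\mu+0.9\delta$.

Up to an additive constant, the loss of $f$ is $\sum_{a\le3}N(a)(f(a)-T_a)^2$. By Lemma 3(a), $\hat f_1$ is not a decoy, so $\hat f_1(3)\ge\hat f_1(2)$. Its loss is therefore at least $m(0.8\delta)^2/2$.

The decoy $(\mu+5\delta,T_2,T_3)$ has loss at most $36\delta^2N(1)$. Since $\hat f_1$ is a minimizer, $N(1)\ge m/120=\Omega(W)$. In both cases, the regret on $\mathcal E$ is $\Omega(\delta W)$.

### F. Large Radii

Suppose $\beta_h>10^{-6}\delta^2W$ for some $h$. Change the reward of action 4 on $\mathcal X$ to $\mu-\delta$. Let $\mathcal F_1$ consist of the honest functions, and let $\mathcal F_2=\{r_2,\ r_2+2\delta\mathbf 1_{\mathcal X\times\{4\}}\}$. The assumptions and the complexity bounds still hold.

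If $h=2$, both members of $\mathcal F_2$ are inner while the buffer has at most $\beta_2/(4\delta^2)$ samples. In these $\Omega(W)$ episodes the policy uses action 4 on $\mathcal X$, so its regret is $\delta$ whatever its first action.

Now let $h=1$. The first episode is idle, so we may assume that $W\ge4$ and that more than $W/2$ episodes are active. At least $W/4$ active episodes precede the last one. In that episode,
$$Q_1(1)\ge\min\big\{2,\ \mu-\delta+\sqrt{\beta_1/N(1)}\big\},\qquad Q_1(2)\le\mu+3\delta+6\sqrt{\beta_1/W}.$$
Since $Q_1(1)<Q_1(2)\le2$ and $\delta<10^3\sqrt{\beta_1/W}$, we obtain $N(1)>W/4006^2$. The regret is again $\Omega(\delta W)$. This proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

Write $\mathcal G_h=\mathcal F_h-\mathcal F_h$ and $\omega=W^{-3}$. By (2), $\beta\ge(H+1)^2$. The first lemma is a standard consequence of the counting argument in [4]; see also [6].

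**Lemma 4.** *For $z_1,\dots,z_n$ with $n\le W$, put*
$$s_i=\sup_{g\in\mathcal G_h}\frac{g(z_i)^2}{\beta+\sum_{j<i}g(z_j)^2}\le1 .$$
*Then $\sum_is_i=O(d\Lambda^2)$.*

*Proof.* Fix $s\in[1/W,1]$. If $s_i>s$, take $g_i$ whose ratio exceeds $s$. Then $|g_i(z_i)|>(H+1)/\sqrt W$. So $\alpha<|g_i(z_i)|\le2\alpha$ for one of $O(\Lambda)$ dyadic values $\alpha\ge1/W$, and $\sum_{j<i}g_i(z_j)^2<4\alpha^2/s$.

For each $\alpha$, distribute these points in order among $\lceil4/s\rceil$ bins. Put $z_i$ in a bin on which $g_i$ has norm at most $\alpha$; one exists by pigeonhole. Each bin receives at most $d$ points. Thus $\#\{i:s_i>s\}=O(d\Lambda/s)$. Integrate over $s$, noting that the range $s<1/W$ contributes at most 1. ∎

Let $\mathcal V_h$ be the set of all value functions produced by lines 2 and 3 of Algorithm 1 from an arbitrary center $f\in\mathcal F_h$ and an arbitrary buffer $Z$ of at most $W$ pairs. This set is deterministic.

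**Lemma 5.** *For $\varepsilon\in[\varepsilon_0,1]$, the set $\mathcal V_h$ has a sup-norm $CH\varepsilon$-net of size at most $\exp(\Gamma/\varepsilon^2)$, where $\Gamma=Cd\Lambda^2\ell_F\ell_Z$.*

*Proof.* We give each pair $(f,Z)$ a short code, and then compare pairs with the same code.

For nonempty $Z$, put $p_i=s_i+1/W$ and $S=\sum_ip_i$. Then $S\le2W$ and $S=O(d\Lambda^2)$. Draw $q=\lceil CS\ell_F/\varepsilon^2\rceil$ indices independently with probabilities $p_i/S$, and give each draw weight $S/(qp_i)$. The total weight is at most $2W^2$.

Fix $g\in\mathcal G_h$ and put $R=\beta+\|g\|_Z^2$. The weighted squared norm of $g$ is an average of $q$ independent variables in $[0,SR]$, each with mean $\|g\|_Z^2$ and variance at most $SR^2$. By Bernstein's inequality, it deviates from its mean by more than $\varepsilon R/2$ with probability at most $2e^{-q\varepsilon^2/(10S)}$. So some outcome has this accuracy for all differences of elements of the $\omega$-cover of $\mathcal F_h$.

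Take such an outcome and merge repeated indices. Move each point to the $\omega$-cover of $\mathcal S\times\mathcal A$, and round each weight down to a multiple of $\omega$. Call the result $Z'$, with $Z'$ empty if $Z$ is. These roundings, and the passage from the cover to all of $\mathcal G_h$, change squared norms by $O(H^2W^2\omega)=O(\varepsilon\beta)$. Hence
$$\big|\|g\|_{Z'}^2-\|g\|_Z^2\big|\le\tfrac\varepsilon2\|g\|_Z^2+C\varepsilon\beta\qquad\text{for all }g\in\mathcal G_h .$$

The code consists of $Z'$ and a cover element within $\omega$ of $f$. There are at most $\exp(\Gamma/\varepsilon^2)$ codes. If $(f,Z)$ and $(\tilde f,\tilde Z)$ share a code, then $\|f-\tilde f\|_\infty\le2\omega$ and
$$\beta+\|g\|_{\tilde Z}^2\le(1+C\varepsilon)\big(\beta+\|g\|_Z^2\big)\qquad\text{for all }g\in\mathcal G_h. \tag{4}$$
Their confidence sets therefore satisfy $\mathcal C(t)\subseteq\tilde{\mathcal C}(t+C\varepsilon\beta)$ for $t\le2\beta$.

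For general classes, this enlargement shifts the grid (1) by at most $\lceil C\varepsilon J\rceil$ positions. Widths are nondecreasing in the radius and lie in $[0,H+1]$. Since $\varepsilon\ge1/J$,
$$b\le\tilde b+(H+1)\lceil C\varepsilon J\rceil/J=\tilde b+O(H\varepsilon).$$

For convex classes and $t\ge\beta$, contraction toward $\tilde f$ by the factor $(1+C\varepsilon)^{-1/2}$ maps $\tilde{\mathcal C}(t+C\varepsilon\beta)$ into $\tilde{\mathcal C}(t)$. So $b\le\sqrt{1+C\varepsilon}\,\tilde b\le\tilde b+O(H\varepsilon)$, for every $J$.

The reverse inequalities follow by symmetry. Clipping and maximizing over actions do not increase sup-norm distances, so one representative per code gives the net. ∎

Put $\bar f_h^k=r_h^k+P_h^kV_{h+1}^k$, which lies in $\mathcal F_h$ by Assumption 1.

**Lemma 6.** *In each epoch, with probability at least $1-1/K$, we have $\|f_h^k-\bar f_h^k\|_{Z_h^k}^2\le\beta$ for all $k$ and $h$.*

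*Proof.* Write $g=f_h^k-\bar f_h^k$, $V=V_{h+1}^k$ and $\|\cdot\|=\|\cdot\|_{Z_h^k}$. Optimality of $f_h^k$ gives
$$\|g\|^2\le2\sum_{i=\tau}^{k-1}g(z_h^i)\big(\widetilde r_h^i+V(x_{h+1}^i)-\bar f_h^k(z_h^i)\big). \tag{5}$$
For a function $U$ on states, let $\xi_i(U)=U(x_{h+1}^i)-P_h^iU(z_h^i)$. The bracket in (5) is the sum of $\xi_i(V)$, the reward noise, and a drift term of magnitude at most $LW$. For $h=H$ the first of these is absent.

Let $j_*=\lfloor\log_2(1/\varepsilon_0)\rfloor=O(\Lambda)$. Taking successive differences of the net approximations in Lemma 5, write
$$V=U_0+\dots+U_{j_*}+U' .$$
Here $\|U_j\|_\infty=O(H2^{-j})$ and $\|U'\|_\infty=O(H\varepsilon_0)$. Each $U_j$ lies in a deterministic set of size at most $\exp(2\Gamma4^j)$.

Fix functions $g'$ and $U$, and numbers $\lambda,\zeta>0$. By Hoeffding's lemma and Ville's inequality, with probability at least $1-\zeta$, for all $k$ in the epoch,
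$$\sum_{i=\tau}^{k-1}g'(z_h^i)\xi_i(U)\le\lambda\|g'\|^2+\frac{\|U\|_\infty^2}{2\lambda}\ln\frac1\zeta .$$
The same bound holds for the reward noise, with 1 in place of $\|U\|_\infty$.

Take $\lambda=1/(8(j_*+2))$. Apply a union bound over $h$, over $j$, over all possible $U_j$, and over all differences $g'$ of cover elements. At level $j$ it suffices to take $\ln(1/\zeta)=O(\Gamma4^j)$, and this factor $4^j$ cancels against $\|U_j\|_\infty^2$.

Now choose $g'$ within $2\omega$ of $g$ and sum over the levels. The reward noise and $U_0,\dots,U_{j_*}$ together contribute at most $\|g\|^2/8+O(H^2\Gamma\Lambda^2)$ to the sum in (5).

The drift and $\xi_i(U')$ are $O(LW+H\varepsilon_0)$ per sample. By Young's inequality, they contribute at most $\|g\|^2/8+O(L^2W^3+H^2\varepsilon_0^2W)$. Substituting in (5) and using (2) gives $\|g\|^2\le\beta$. ∎

**Proof of Theorem 2.** On the event of Lemma 6, $\bar f_h^k$ lies in every confidence set, so $|f_h^k-\bar f_h^k|\le b_h^k$. Consequently
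$$\min\{H,\bar f_h^k\}\le Q_h^k\le\bar f_h^k+2b_h^k .$$
By backward induction, the left inequality gives $V_1^k(x_1)\ge V_{1;k}^*(x_1)$. Unrolling the right inequality along $\pi^k$, and charging $H$ per episode when the event fails, gives
$$\mathbb E[\mathrm{D\text{-}Regret}(K)]\le H+2\,\mathbb E\sum_{k,h}b_h^k(z_h^k).$$

Two members of a confidence set are at squared distance at most $8\beta$. Hence $b_h^k(z_h^k)^2\le9\beta s_k$, where $s_k$ is the quantity of Lemma 4 for the step-$h$ pairs of the epoch. By Cauchy–Schwarz, each step of each epoch contributes $O(\Lambda\sqrt{d\beta W})$. There are $H$ steps and at most $2K/W$ epochs, which proves the theorem. ∎
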